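# Maximum Volume Inscribed Ellipsoid under Noise of Arbitrary Magnitude: Consistent and Minimax-Optimal Simplex-Structured Matrix Factorization

Claude

*Autonomous unpublished manuscript*

**Abstract.** In simplex-structured matrix factorization, one observes $L$ convex combinations of $N$ unknown vectors and seeks those vectors. Lin, Wu, Ma, Chi and Wang proved that the maximum volume inscribed ellipsoid (MVIE) of the data recovers them when there is no noise and the uniform pixel purity level exceeds $1/\sqrt{N-1}$. They asked for a provably robust version. We show that the same threshold suffices when every point is displaced in a uniformly random direction and $o(L)$ points are replaced by outliers. The displacement lengths are unknown, may depend on the points, and need not be small or have any finite moment. A modified MVIE is consistent in this model, and it reduces to the original one for clean data. We also prove a finite-sample error bound. Near the purity threshold, and in an explicit parameter range, this bound is minimax optimal up to a universal constant, even against estimators that are told the noise is white Gaussian with a given variance.

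**Index Terms:** maximum volume inscribed ellipsoid, simplex-structured matrix factorization, signal-dependent noise, outliers, minimax estimation

## 1 Introduction

Suppose we are handed $L$ points of $\mathbb R^M$, each a convex combination of the $N$ columns of an unknown matrix $A$, and are asked to find $A$. This is *simplex-structured matrix factorization* (SSMF), the model behind hyperspectral unmixing and topic discovery. When no data point is close to a column of $A$, recovery depends on how widely the mixing weights are spread. The usual measure of spread is the uniform pixel purity level $\gamma$.

Lin, Wu, Ma, Chi and Wang [1] showed that if $\gamma>1/\sqrt{N-1}$, then the largest ellipsoid in the convex hull of the data touches the boundary of that hull at exactly $N$ points, and these points determine $A$. The hull, however, is very sensitive to noise. One outlier can enlarge it arbitrarily, and under Gaussian noise it grows without bound as data accumulate. The last open question in [1] asks how to make the MVIE provably robust.

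We answer this question for noise whose direction is uniformly random and whose magnitude is arbitrary. Our main theorem shows that $\gamma>1/\sqrt{N-1}$ still suffices for the error to tend to zero. It gives a finite-sample bound and contains the theorem of [1] as a special case. A second theorem gives a matching lower bound. To our knowledge, earlier guarantees under the purity condition require small noise and do not improve with more data. Our results are statistical, and we make no claim of computational efficiency.

The main idea is that the clean data lie in a proper affine subspace, so some direction contains only noise. Use that direction as the imaginary axis of a complex plane. The signal is then real and the noise is uniform on circles, so averaging a holomorphic function removes the noise whatever the radii are.

Section 2 gives the model and earlier results, and Section 3 states ours. Sections 4 and 5 prove the upper and lower bounds. Section 6 concludes.

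We write $n=N-1$. The unit simplex in $\mathbb R^N$ is $\Delta$, the unit ball in $\mathbb R^m$ is $\mathcal B_m$, and $h_{\mathcal K}(u)=\sup_{x\in\mathcal K}u^Tx$. An *$n$-flat* is an $n$-dimensional affine subspace. For matrices, $\|\cdot\|$ and $\|\cdot\|_F$ are the spectral and Frobenius norms. The Chebyshev polynomial of degree $d$ is $T_d$. The letters $c$ and $C$ denote small and large positive universal constants that may change between occurrences, and $\asymp$ means equality up to such constants.

## 2 Data Model and Related Work

### 2.1 Model

Let $M\ge N\ge3$, and let
$$x_j=As_j+r_j\theta_j,\qquad j=1,\dots,L.$$
We assume the following throughout.

- **(A1)** The pairs $(s_j,r_j)\in\Delta\times[0,\infty)$ are independent. They may be deterministic, and $r_j$ may depend on $s_j$.
- **(A2)** The $N$ singular values of $A\in\mathbb R^{M\times N}$ lie in $[\sigma_-,\sigma_+]$, where $\sigma_->0$.
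- **(A3)** The $\theta_j$ are uniform on the unit sphere of $\mathbb R^M$, independent of each other and of the pairs.
- **(A4)** Before we see the data, an adversary may inspect them and replace up to $k$ points.

Let $(s,r)$ have the average of the laws of the $(s_j,r_j)$. Let $P$ be the law of $As+r\theta$, where $\theta$ is an independent uniform direction. Let $\hat P$ be the empirical law of the observed points. Put $\bar a=\frac1N\sum_i a_i$ and $\mathcal A=\operatorname{aff}\{a_1,\dots,a_N\}$. The error of an estimate $\hat A$ is
$$\operatorname{err}(\hat A,A)=\min_{\text{permutations }\pi}\ \max_i\|\hat a_{\pi(i)}-a_i\|.$$

The uniform pixel purity level [2] is
$$\gamma=\max\{t\le1:\ \Delta\cap t\mathcal B_N\subseteq\operatorname{conv}(\operatorname{supp}s)\}.$$
To measure the margin above the threshold, define for $0<\tau\le1$
$$\gamma(\tau)=\sqrt{\frac{1+\tau^2/N}{N-1}},\qquad \mathcal R_\tau=\Delta\cap\gamma(\tau)\mathcal B_N .$$
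Thus $\gamma>1/\sqrt{N-1}$ if and only if $\gamma\ge\gamma(\tau)$ for some $\tau$.

We call $s$ **$(\tau,\kappa)$-scattered** if every closed halfspace that meets $\mathcal R_\tau$ contains $s$ with probability at least $\kappa>0$. In other words, every point of $\mathcal R_\tau$ has Tukey depth at least $\kappa$. For deterministic weights, this says that $\gamma\ge\gamma(\tau)$ survives the deletion of any set of fewer than $\kappa L$ points. With $\kappa=1/L$ it says only that $\gamma\ge\gamma(\tau)$.

### 2.2 Recovery from Clean Data

The purity condition was first used to analyze the minimum volume enclosing simplex [2]; see also [3]. The result we strengthen is the following.

**Theorem 1** ([1, Theorem 3]). *Let the $s_j$ be deterministic, with no noise and no outliers. If $\gamma>1/\sqrt{N-1}$, then the MVIE of $\operatorname{conv}\{x_1,\dots,x_L\}$ is*
$$\mathcal E^\star=\bar a+\beta AU\mathcal B_n,\qquad \beta=1/\sqrt{Nn},$$
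*where $U\in\mathbb R^{N\times n}$ satisfies $U^TU=I$ and $U^T\mathbf 1=0$. Its contact points with the relative boundary of the hull are exactly $q_i=\frac1n\sum_{j\ne i}a_j$, $i=1,\dots,N$.*

The threshold cannot be lowered. Let $J=\frac2N\mathbf 1\mathbf 1^T-I$, and let $s$ be uniform on the vertices of $\Delta\cap J\Delta$. This polytope contains the inscribed ball of $\Delta$, so $\gamma\ge1/\sqrt{N-1}$. Yet $As$ and $AJs$ have the same law.

### 2.3 Recovery from Noisy Data

The closest earlier guarantee is due to Barbarino, Gillis and Saha. In our parameters it reads as follows.

**Theorem 2** ([4, Theorem 1]). *Let the $s_j$ be deterministic with $\gamma\ge\gamma(\tau)$. Suppose $\|x_j-As_j\|\le\nu\sigma_-$ for all $j$, where $\nu\le c\tau^4N^{-11/2}$. Then the minimum-volume estimator of [4] has error at most $C\sigma_+N^{9/4}\sqrt\nu/\tau$.*

This allows adversarial noise directions, but the noise must be small and the bound does not decrease with $L$. Gaussian noise of fixed size has been treated for weights that are uniform on the simplex [5, 6], which forces $\gamma=1$. The same weight model underlies the recent analysis in [7]. The latent simplex model of [8] requires many points near each vertex.

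Our problem is also related to support estimation. Brunel, Klusowski and Yang [9] estimate a convex support one direction at a time under known Gaussian noise. Capitao-Miniconi, Gassiat and Lehéricy [10] treat unknown noise with independent blocks of coordinates. Both obtain logarithmic rates, and both require the noise to be independent of the signal. In our model $P$ need not be the convolution of the signal law with a noise law, and the $a_i$ may lie far outside the support of the signal.

## 3 Maximum Volume Inscribed Ellipsoid for Noisy Data

We replace the hull of the data by the part that is common to all clean data sets that could explain the observations. This follows the minimum distance and one-sided inference principles of [11, 12]. For laws on $\mathbb R^M$, put
$$\|Q-Q'\|_{\mathcal W}=\sup|Q(W)-Q'(W)|,$$
where $W$ ranges over intersections of two closed halfspaces.

**Procedure.** The inputs are the data, $N$, and a tolerance $\varepsilon\ge0$.

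1. Call a random pair $(p,r')\in\mathbb R^M\times[0,\infty)$ a *candidate* if $p$ lies almost surely in some $n$-flat and the law $P'$ of $p+r'\theta$ satisfies $\|P'-\hat P\|_{\mathcal W}\le\varepsilon$. Here $\theta$ is uniform and independent of the pair. Let $\hat{\mathcal A}$ be the flat of any one candidate.
2. For unit vectors $u$, let $\hat h(u)$ be the infimum of $\operatorname{ess\,sup}u^Tp$ over all candidates. Set
$$\hat{\mathcal X}=\{x\in\hat{\mathcal A}:\ u^Tx\le\hat h(u)\text{ for all unit }u\text{ parallel to }\hat{\mathcal A}\}.$$
3. Find the MVIE of $\hat{\mathcal X}$. In coordinates that make it a unit ball, select a maximal set of contact points with pairwise distances at least $1$.
4. If $N$ points are selected, take the tangent hyperplanes to the ellipsoid at these points, within $\hat{\mathcal A}$. Output as $\hat a_i$ the intersection of all of them except the $i$th.

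The procedure uses no information about the noise magnitudes, $\tau$ or $\kappa$. For clean data and $\varepsilon=0$, the set $\hat{\mathcal X}$ is the ordinary convex hull; see (8) below.

To state the error bound, let $\varrho\ge0$ be any number such that one coordinate of the noise satisfies
$$\Pr(r|e_1^T\theta|>\varrho)\le\varepsilon .\tag{1}$$
For $0<\varepsilon<1$, define
$$\nu=\frac{\varrho}{\sigma_-},\qquad \ell=\log\frac1\varepsilon,\qquad\lambda=\log\frac{16}\kappa,\qquad \psi=\left(\frac{\lambda\,\log(1+\sqrt\nu)}{\ell}\right)^2.\tag{2}$$

Our main result follows. Each part asserts that the procedure is well defined and holds for every choice made in it.

**Theorem 3.** *Suppose $\|\hat P-P\|_{\mathcal W}\le\varepsilon$.*

*(a) Let $\gamma>1/\sqrt{N-1}$ and $\eta>0$. There is $\varepsilon_0>0$, depending only on $\eta$, $A$ and the law of $(s,r)$, such that $\varepsilon\le\varepsilon_0$ implies $\operatorname{err}(\hat A,A)\le\eta$.*

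*(b) Let $s$ be $(\tau,\kappa)$-scattered, and suppose $\varrho>0$, $0<\varepsilon\le c\kappa$ and $\psi\le c\tau^4/N^2$. Then*
$$\operatorname{err}(\hat A,A)\le C\,\sigma_+\frac{N^2}{\tau}\,\psi .\tag{3}$$

*(c) Let $s$ be $(\tau,\kappa)$-scattered, and suppose $\varrho=0$ and $6\varepsilon<\kappa$. Then the MVIE is $\mathcal E^\star$, its contact points are exactly $q_1,\dots,q_N$, and $\operatorname{err}(\hat A,A)=0$.*

For deterministic noiseless data, the premise holds with $\varepsilon=k/L$. Part (c) then gives exact recovery whenever $k<\kappa L/6$. The case $k=0$, $\kappa=1/L$ is Theorem 1. For noisy data we have the following.

**Corollary 1.** *Take $\varepsilon=((k+M)/L)^{1/3}$. If $\varepsilon\le c$, the premise of Theorem 3 holds with probability at least $1-\exp(-L^{1/3}/2)$. In particular, if the $(s_j,r_j)$ are i.i.d., $\gamma>1/\sqrt{N-1}$ and $k=o(L)$, then $\operatorname{err}(\hat A,A)\to0$ almost surely.*

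*Proof.* Intersections of two halfspaces have VC dimension $O(M)$. We use the VC and bounded difference inequalities [15], whose proofs need only independence. They show that the empirical law of the uncorrupted points is within $C\sqrt{M/L}+t$ of $P$ with probability at least $1-e^{-2Lt^2}$. Outliers add at most $k/L$. Take $t=\varepsilon/2$, and apply the Borel–Cantelli lemma for the last claim. ∎

For example, let $k=0$ and fix all parameters except $L$. If the $r_j$ are bounded, by however large a number, then (3) is $O(1/\log^2L)$. If the noise is Gaussian with a variance that depends on the point and is at most $\sigma^2$, we may take $\varrho=\sigma\sqrt{2\ell}$. Then (3) is $O((\log\log L/\log L)^2)$.

Near the threshold, no factor in (3) can be improved.

**Theorem 4.** *Let $L\ge M^2$, $\varepsilon=((k+M)/L)^{1/3}$, $\varrho>0$ and $\sigma_+\ge4\sigma_-$. Suppose*
$$\tau\le\tfrac13,\qquad\kappa\le(4N)^{-4},\qquad\varepsilon\le c\kappa,\qquad\psi\le c\tau^2/N^2 .$$
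*There are two instances of (A1)–(A4) satisfying (1), with i.i.d. $(\tau,\kappa)$-scattered weights and independent white Gaussian noise of variance $\varrho^2/(2\ell)$, such that every estimator satisfies*
$$\Pr\left(\operatorname{err}(\hat A,A)\ge c\,\sigma_+\frac{N^2}{\tau}\psi\right)\ge\frac13$$
*on at least one of them.*

Where both theorems apply, unknown and signal-dependent noise magnitudes therefore cost only a universal constant, compared with known white Gaussian noise.

## 4 Proof of Theorem 3

Put $m(u)=\max\{\|U^TA^Tu\|,\sigma_-\}$. The proof turns on the inequalities
$$h_{A\mathcal R_\tau}(u)-\omega\,m(u)\ \le\ \hat h(u)\ \le\ h_{A\Delta}(u)\qquad\text{for all unit }u .\tag{4}$$
The right inequality holds because $(As,r)$ is a candidate. Sections 4.1 and 4.2 show that (4) forces an error linear in $\omega$. Sections 4.3 and 4.4 prove the left inequality.

We use the coordinates $s=\mathbf 1/N+\beta Uy$ with $y\in\mathbb R^n$. The unit vectors $g_i=-\sqrt{N/n}\,U^Te_i$ satisfy
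$$g_i^Tg_j=-\frac1n\ \ (i\ne j),\qquad\sum_ig_i=0,\qquad\sum_ig_ig_i^T=\frac NnI .$$
The $i$th entry of $s$ is $(1-g_i^Ty)/N$. Hence $e_i$ corresponds to $-ng_i$, while $\Delta$ and $\mathcal R_\tau$ correspond to
$$\mathcal T=\{y:\ g_i^Ty\le1\text{ for all }i\},\qquad\mathcal T_\tau=\mathcal T\cap\sqrt{1+\tau^2}\,\mathcal B_n\supseteq\mathcal B_n .$$
The following elementary fact is proved in the Appendix.

**Fact 1.** *The discs $\mathcal D_i=\{g_i+z:\ z\perp g_i,\ \|z\|\le\tau\}$ lie in $\mathcal T_\tau$. Let $v$ be a unit vector.*

*(a) If the angle between $v$ and some $g_i$ is at most $\arctan\tau$, then $h_{\mathcal T_\tau}(v)=h_{\mathcal D_i}(v)\ge1+\tau\|v-g_i\|/3$.*

*(b) Otherwise, $h_{\mathcal T_\tau}(v)=\sqrt{1+\tau^2}\ge1+\tau^2/3$ and $h_{\mathcal T}(v)\ge(1+\tau)/\sqrt{1+\tau^2}$.*

### 4.1 Dimensionality Reduction

**Proposition 1.** *Assume (4) with $\omega\le1/(2N)$. Let $\Pi$ be the orthogonal projection onto $\hat{\mathcal A}$, and let $\Xi(y)=\Pi(\bar a+\beta AUy)$. Then $\|a_i-\Pi a_i\|\le N\omega\sigma_-$ for all $i$, the map $\Xi:\mathbb R^n\to\hat{\mathcal A}$ is an affine bijection, and*
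$$(1-2N\omega)\,\mathcal T_\tau\subseteq\Xi^{-1}(\hat{\mathcal X})\subseteq\mathcal T .$$

*Proof.* Fix $b\in\hat{\mathcal A}$ and a unit $u$ normal to $\hat{\mathcal A}$. Some candidate lies in $\hat{\mathcal A}$, so $\hat h(\pm u)\le\pm u^Tb$. Since $\mathcal B_n\subseteq\mathcal T_\tau$, applying (4) to $\pm u$ gives
$$|u^T(\bar a-b)|+\beta\|U^TA^Tu\|\le\omega\,m(u).$$
As $\omega<1/N<\beta$, this forces $m(u)=\sigma_-$. Therefore
$$|u^T(a_i-b)|\le|u^T(\bar a-b)|+\|U^TA^Tu\|\le N\omega\sigma_- .$$
This proves the first claim. It also shows that the component of $AU$ normal to $\hat{\mathcal A}$ has norm at most $\sigma_-/2$.

The parallel component thus has all $n$ singular values at least $\sigma_-/2$. So $\Xi$ is a bijection, and $m(u)\le2\|U^TA^Tu\|$ for unit $u$ parallel to $\hat{\mathcal A}$. For such $u$, put $v=\beta U^TA^Tu$. Then $u^T\Xi(y)=u^T\bar a+v^Ty$, and (4) gives
$$h_{\mathcal T_\tau}(v)-2N\omega\|v\|\le\hat h(u)-u^T\bar a\le h_{\mathcal T}(v).$$
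The inclusions follow, because $h_{\mathcal T_\tau}(v)\ge\|v\|$ and $v$ ranges over all directions. ∎

### 4.2 Stability of the Contact Points

**Proposition 2.** *Let $0\le N\delta\le10^{-4}\tau^4$, and let $\mathcal K$ be closed and convex with $(1-\delta)\mathcal T_\tau\subseteq\mathcal K\subseteq\mathcal T$. Applied to $\mathcal K$, steps 3–4 of the procedure select exactly $N$ contact points. After relabeling, their outputs $y_i$ satisfy*
$$\|y_i+ng_i\|\le24n^2\delta/\tau .$$
*If $\delta=0$, the MVIE is $\mathcal B_n$ and its contact points are exactly $g_1,\dots,g_N$.*

*Proof.* Put $\mu=\sqrt{N\delta}\le\tau^2/100$. Write the MVIE as $\mathcal E=F\mathcal B_n+o$, where $F$ is positive definite with eigenvalues $f_1,\dots,f_n$.

*Step 1: The ellipsoid is within $O(\mu)$ of the ball.* Since $(1-\delta)\mathcal B_n\subseteq\mathcal K$, we have $\det F\ge(1-\delta)^n$, and hence $\operatorname{tr}F\ge n(1-\delta)$. The slacks $b_i=1-\|Fg_i\|-g_i^To$ are nonnegative. Using $\|Fg_i\|\ge g_i^TFg_i$,
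$$0\le\sum_ib_i\le N-\frac Nn\operatorname{tr}F\le\mu^2 .$$
In particular $\operatorname{tr}F\le n$, so
$$\sum_j(\sqrt{f_j}-1)^2\le\sum_j(f_j-1-\log f_j)\le-n\log(1-\delta)\le2\mu^2 .$$
This gives $\|F-I\|_F\le3\mu$. Next, $|g_i^To|\le\|(F-I)g_i\|+b_i$. Taking Euclidean norms over $i$ gives $\|o\|\le3\mu+\mu^2\le4\mu$.

For unit $v,v'$ we have
$$\|Fv\|-\|Fv'\|=\frac{(v-v')^T(F^2-I)(v+v')}{\|Fv\|+\|Fv'\|}.$$
Since $h_{\mathcal E}(v)=\|Fv\|+o^Tv$, we obtain
$$h_{\mathcal E}(v)\le1+7\mu,\qquad|h_{\mathcal E}(v)-h_{\mathcal E}(v')|\le13\mu\|v-v'\|.\tag{5}$$

*Step 2: Every contact hyperplane is within $O(\delta/\tau)$ of a facet of $\mathcal T$.* Let $v$ be the outer unit normal at a contact point. Then
$$h_{\mathcal E}(v)=h_{\mathcal K}(v)\ge(1-\delta)h_{\mathcal T_\tau}(v)\ge h_{\mathcal T_\tau}(v)-2\delta .$$
Case (b) of Fact 1 is impossible, because $7\mu+2\delta<\tau^2/3$. So case (a) holds for some $i$. By (5) and $h_{\mathcal E}(g_i)\le1$,
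$$1+\tfrac\tau3\|v-g_i\|-2\delta\le h_{\mathcal E}(v)\le1+0.13\,\tau\|v-g_i\| .$$
Hence $\|v-g_i\|\le10\delta/\tau$ and $1-\delta\le h_{\mathcal E}(v)\le1+1.3\delta$. The tangent hyperplane is $\{y:\tilde g^Ty=1\}$, where $\tilde g=v/h_{\mathcal E}(v)$ satisfies
$$\|\tilde g-g_i\|\le12\delta/\tau .\tag{6}$$
We say that this contact point has type $i$.

*Step 3: One point of each type is selected.* Suppose type $i$ does not occur. Then every contact normal satisfies $v^Tg_i\le-1/n+10\delta/\tau<0$. By compactness, $h_{\mathcal K}-h_{\mathcal E}$ has a positive minimum on the hemisphere $v^Tg_i\ge0$. A small translation along $g_i$ therefore moves $\mathcal E$ into the interior of $\mathcal K$, contradicting maximality.

In the coordinates $F^{-1}(y-o)$, the contact point with normal $v$ is $Fv/\|Fv\|$. If it has type $i$, it lies within $6\mu+10\delta/\tau\le0.1$ of $g_i$. Points of the same type are thus at distance at most $0.2$, and points of different types are at distance at least $\sqrt2-0.2>1$. So exactly one point of each type is selected.

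*Step 4: The vertices.* Let $\tilde g_1,\dots,\tilde g_N$ describe the selected hyperplanes. The identities for the $g_j$ imply
$$\|z\|\le n\max_{j\ne i}|g_j^Tz|\qquad\text{for all }z\text{ and }i.$$
Put $\zeta=12n\delta/\tau\le1/2$. If $\tilde g_j^Tz=0$ for all $j\ne i$, then (6) gives $\|z\|\le\zeta\|z\|$, so $z=0$. Hence $y_i$ is well defined. For $z=y_i+ng_i$ and $j\ne i$, we have $g_j^Tz=(g_j-\tilde g_j)^Ty_i$. Thus $\|z\|\le\zeta(n+\|z\|)$, and $\|z\|\le2n\zeta$.

The claims for $\delta=0$ follow from Steps 1–3. ∎

Steps 3–4 of the procedure commute with affine bijections. Also, $\Xi$ is $\beta\sigma_+$-Lipschitz and maps $-ng_i$ to $\Pi a_i$. Combining the two propositions with $\delta=2N\omega$, we get
$$\text{(4) with }\ \omega\le10^{-5}\frac{\tau^4}{N^2}\quad\Longrightarrow\quad\operatorname{err}(\hat A,A)\le50\,\sigma_+\frac{N^2}\tau\,\omega .\tag{7}$$

### 4.3 Cancelling the Noise

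We now prove parts (b) and (c). Cancelling Gaussian error by adding imaginary noise is a device from measurement error theory [13]. Here the imaginary noise is supplied by the data. Our use of Chebyshev polynomials follows their use in support size estimation [14].

Fix a candidate $(p,r')$, so that $\|P'-P\|_{\mathcal W}\le2\varepsilon$. Fix a unit $u$ and a number $t$ with $u^Tp\le t$ almost surely. Put
$$Y=u^TAs-t,\qquad Y'=u^Tp-t\le0,\qquad h=h_{A\mathcal R_\tau}(u)-t .$$
Scatteredness gives $\Pr(Y\ge h)\ge\kappa$. To prove (4), we must bound $h$ from above.

*Step 1: The candidate has nearly the right noise law.* For $y\ge0$, let $H(y)=\Pr(r|e_1^T\theta|\le y)$, and define $H'$ in the same way from $r'$. Let $v$ be any unit normal to $\mathcal A$; one exists because $M>n$. Put $a=v^T(p-\bar a)$ and $W=r'v^T\theta$.

The density of $v^T\theta$ is proportional to $(1-x^2)^{(M-3)/2}$ on $[-1,1]$. It is even and nonincreasing in $|x|$. Conditionally on $(p,r')$, a shift by $a$ therefore cannot increase the probability that $W\in[-y,y]$. Comparing $P$ and $P'$ on the slab $|v^T(x-\bar a)|\le y$ gives
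$$H(y)-2\varepsilon\le\Pr(|a+W|\le y)\le H'(y)\le H(y)+2\varepsilon .\tag{8}$$
The last inequality follows by exchanging the roles of the two pairs and using a normal to the candidate's flat.

By (1) and (8), the candidate's noise exceeds $\varrho$ in absolute value along any fixed direction with probability at most $3\varepsilon$. Hence
$$\Pr(Y>2\varrho)\le\varepsilon+P(u^Tx>t+\varrho)\le3\varepsilon+P'(u^Tx>t+\varrho)\le6\varepsilon .\tag{9}$$
If $\varrho=0$ and $6\varepsilon<\kappa$, this forces $h\le0$. Then (4) holds with $\omega=0$, and Propositions 1 and 2 prove **part (c)**.

For part (b), rescale so that $\varrho=1$, and assume $h>0$. Put $D=2m(u)\ge2/\nu$. The values of $u^TAs$ lie in an interval of length at most $D$, so $Y\ge-D$. By (9), and by the same argument for the lower tail with the roles exchanged,
$$\Pr(h\le Y\le2)\ge\kappa/2,\qquad\Pr(Y'<-D-2)\le6\varepsilon .\tag{10}$$

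*Step 2: The candidate lies close to $\mathcal A$.* Let
$$\Phi(x)=\min\{x^2,4\}=\int_0^22y\,\mathbb 1\{|x|>y\}\,dy .$$
By (8), $\mathbb E\Phi(a+W)-\mathbb E\Phi(W)\le16\varepsilon$. Since $W$ is conditionally symmetric, the left side equals the mean of
$$\tfrac12\Phi(a+W)+\tfrac12\Phi(a-W)-\Phi(W).$$
This expression is at least $\min\{a^2,1\}$ when $|W|\le1$, and it is always at least $-4$. As $\Pr(|W|>1)\le3\varepsilon$, we obtain
$$\mathbb E\min\{a^2,1\}\le31\varepsilon .\tag{11}$$

*Step 3: A complex coordinate.* Write $u=u_0\cos\phi+v\sin\phi$, where the unit vector $u_0$ is parallel to $\mathcal A$ and the unit vector $v$ is normal to it. We use (11) for this $v$. Define
$$z(x)=\cos\phi\,(u_0+\mathrm iv)^T(x-\bar a)+u^T\bar a-t .$$
Then
$$z(As)=Y,\qquad|z(p)-Y'|=|a| .\tag{12}$$
Given $(s,r)$, the variable $z(As+r\theta)-z(As)$ is invariant under rotations of $\mathbb C$. Unconditionally, its modulus exceeds $2$ with probability at most $2\varepsilon$. The same statements hold for the candidate, with $6\varepsilon$ in place of $2\varepsilon$.

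*Step 4: A holomorphic test function.* Let $d$ be the largest odd integer not exceeding
$$d_0=\frac{\ell}{40\log(1+\sqrt\nu)}=\frac{\lambda}{40\sqrt\psi}.$$
Since $\psi\le c$, we have $d\ge d_0/3\ge\lambda$. Set
$$f(z)=\frac{T_d(1+2z/D)}{(1-z/8)^2}.$$
Suppose $z$ is within distance $9$ of $[-D,0]$, and write $w=1+2z/D=\cosh(\xi+\mathrm i\xi')$ with $\xi\ge0$. Then
$$\cosh\xi=\tfrac12(|w-1|+|w+1|)\le1+18/D,$$
so $\xi\le2\operatorname{arsinh}(3/\sqrt D)\le10\log(1+\sqrt\nu)$. Consequently
$$|T_d(w)|\le e^{d\xi}\le B:=\varepsilon^{-1/4}.$$
In particular, $|f(x+\mathrm iy)|\le64B/(8-x)^2$ on $[-D-7,7]\times[-5,5]$.

Choose a smooth cutoff $0\le\chi\le1$ that equals $1$ on $[-D-5,5]\times[-3,3]$, vanishes outside $[-D-6,6]\times[-4,4]$, and has first and second derivatives bounded by $C$. For $\tilde f=\chi f$, Cauchy's estimates give
$$\sup|\tilde f|+\sup\|\nabla\tilde f\|+\iint|\partial_x\partial_y\tilde f|\le CB .\tag{13}$$

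*Step 5: Comparing the means.* The function $\tilde f$ is the integral of indicators of quadrants against $\partial_x\partial_y\tilde f$. The preimage of a quadrant under $z$ is an intersection of two halfspaces, or is empty or all of $\mathbb R^M$. By (13), the means of $\tilde f(z(x))$ under $P$ and $P'$ differ by at most $CB\varepsilon$.

Now condition on the pair and on the modulus of the complex noise, so that $z(x)$ is uniform on a circle. By (9)–(12) and Step 3, the disc bounded by this circle lies in $\{\chi=1\}$ except with probability $C\varepsilon$. This holds for both pairs. On such a disc $\tilde f$ is holomorphic, so its mean on the circle is its value at the center. Thus
$$|\mathbb E\tilde f(Y)-\mathbb E\tilde f(z(p))|\le CB\varepsilon .$$
By (11)–(13), replacing $z(p)$ by $Y'$ costs at most $CB\,\mathbb E\min\{|a|,1\}\le CB\sqrt\varepsilon$. Hence
$$|\mathbb E\tilde f(Y)-\mathbb E\tilde f(Y')|\le C\varepsilon^{1/4}\le1 .$$

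Since $d$ is odd, $\tilde f\le1$ on $(-\infty,0]$. Also $\tilde f\ge-1$ on $[-D,\infty)$, and $\tilde f\ge T_d(1+2h/D)$ on $[h,2]$. With (10), this gives $\frac\kappa2T_d(1+2h/D)\le3$. As $T_d(1+2h/D)=\cosh(2d\operatorname{arsinh}\sqrt{h/D})$, we conclude that
$$h\le D\sinh^2\frac{\lambda}{2d}\le\frac{D\lambda^2}{d^2}\le C\psi\,m(u).$$
So (4) holds with $\omega=C\psi$, and (7) proves **part (b)**.

### 4.4 Noise without a Tail Bound

Choose $\tau$ with $\gamma\ge\gamma(\tau)$, and let $\mathcal X=A\operatorname{conv}(\operatorname{supp}s)\supseteq A\mathcal R_\tau$. By (7), it suffices to show that for every $h>0$, all sufficiently small $\varepsilon$ force $\hat h\ge h_{\mathcal X}-h$ on the unit sphere.

Suppose not. Then there are unit vectors $u_j$ and pairs $(p_j,r_j')$, with $p_j$ in an $n$-flat, such that
$$\|P_j'-P\|_{\mathcal W}\to0,\qquad u_j^Tp_j\le h_{\mathcal X}(u_j)-h\quad\text{almost surely}.$$

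*Step 1: Passing to a limit.* By the Cramér–Wold theorem, $P_j'\to P$ weakly. Symmetry of $\theta$ gives $\Pr(\|p_j\|>K)\le2P_j'(\|x\|>K)$ for all $K$. So the $p_j$ are tight, and hence so are the $r_j'$. Along a subsequence, the flats, the $u_j$ and the laws of the pairs converge. We obtain a pair $(p,r')$, with $p$ in an $n$-flat, and a unit $u$ such that
$$P'=P,\qquad u^Tp\le h_{\mathcal X}(u)-h\quad\text{almost surely}.\tag{14}$$

*Step 2: The limit lies in $\mathcal A$.* Inequality (8) did not use (1), and it now holds with $\varepsilon=0$. Its middle inequality also holds conditionally on $(p,r')$. So, almost surely, the conditional version is an equality for every rational $y\ge0$. If $a\ne0$, it is strict for $r'<y<r'+|a|$. Thus $a=0$ almost surely for each normal $v$, and $p\in\mathcal A$ almost surely.

*Step 3: The limit has the true marginal.* Put $Z=u^T(As-\bar a)$, $Z'=u^T(p-\bar a)$ and $\varphi(y)=\mathbb E\cos(y\,e_1^T\theta)$. Fix $y>0$. For $|\xi|\le y$, there is a vector of norm $y$ whose component parallel to $\mathcal A$ equals that of $\xi u$. Evaluating the characteristic function of $x-\bar a$ at this vector, under $P=P'$, gives
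$$\mathbb E[e^{\mathrm i\xi Z}\varphi(yr)]=\mathbb E[e^{\mathrm i\xi Z'}\varphi(yr')],\qquad|\xi|\le y .$$
So the Fourier transform of the finite signed measure
$$\mathbb E[\varphi(yr)\mathbb 1\{Z\in\cdot\}]-\mathbb E[\varphi(yr')\mathbb 1\{Z'\in\cdot\}]$$
vanishes on an interval. The measure is carried by a half-line, so its transform extends holomorphically to a half-plane, continuously up to the real axis. By Schwarz reflection and the identity theorem, the transform vanishes identically, and so does the measure.

Letting $y\to0$ shows that $Z$ and $Z'$ have the same law. This contradicts (14) and proves **part (a)**. ∎

## 5 Proof of Theorem 4

We shrink the simplex along one axis and widen it in the other directions. A vertex then moves by order $N^2\psi/\tau$, while suitably chosen data points cross a facet by only $O(\psi)$. We hide these crossings by moment matching, as in [14]. In this section $s_i$ denotes the $i$th entry of a vector $s$.

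*Step 1: A small scattered set.* Let $w_i=(\mathbf 1-e_i)/n$. Let $V$ consist of the following points:

- (i) $(1-\frac\tau2)e_j+\frac\tau{2N}\mathbf 1$ for all $j$, and $(1-\tau)w_1+\tau e_j$ for $j\ge2$;
- (ii) $(1-\tau)w_i+\tau(xe_1+(1-x)e_j)$ for distinct $i,j\ge2$ and $x\in\{0,2/n\}$.

Then $|V|\le2N^2$. We claim that $\mathcal R_\tau\subseteq\operatorname{conv}V$.

For $\tau\le1/3$ we have $(1-\tau/2)(1+\tau)\ge1+\tau^2$. By Fact 1, $\mathcal T_\tau$ lies in the convex hull of $(1-\tau/2)\mathcal T$ and the discs $\mathcal D_i$. A point of $\mathcal D_i$ corresponds to $(1-\tau)w_i+\tau s'$, where $s'$ comes from the concentric disc of radius $1$. Thus $s'\in\Delta$, $s_i'=0$ and $s_1'\le2/n$. So the points (i) cover $(1-\tau/2)\mathcal T$ and $\mathcal D_1$, and the points (ii) cover the other discs.

*Step 2: Two laws with equal moments.* Put
$$b=\frac{\min\{1,\nu\}}{15},\qquad d=\left\lceil\frac{14\,\ell}{\log(e+\nu)}\right\rceil,\qquad\delta=b\left(\frac{\lambda}{8d}\right)^2 .$$
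We have $\ell/\log(e+\nu)\ge\lambda/2$. For $\nu\le1$ this follows from $\varepsilon\le\kappa/16$, and for $\nu\ge1$ it follows from $\psi\le1$. Hence $\delta\le b/4$ and $\delta\asymp\psi$.

Let $y_0,\dots,y_d$ be the extremal points of $T_d$ on $[-1,1]$, mapped affinely to $[\delta,b]$. Lagrange interpolation gives numbers $l_j$ with $Q(0)=\sum_jl_jQ(y_j)$ for all polynomials $Q$ of degree at most $d$. Their signs alternate, so
$$\sum_j|l_j|=T_d\left(\frac{b+\delta}{b-\delta}\right)\le e^{4d\sqrt{\delta/b}}=\frac4{\sqrt\kappa}.$$
Move the negative terms to the left side of the interpolation identity and normalize. This gives probability measures $\alpha$ on $[0,b]$ and $\alpha'$ on $[\delta,b]$ with the same first $d$ moments, and with $\alpha(\{0\})\ge\sqrt\kappa/4$.

Map both measures into $\mathbb R^M$ by $y\mapsto x_0+yx_1$, where $\|x_1\|\le6\sigma_-$, and add the Gaussian noise. Only the coordinate along $x_1$ distinguishes the two resulting laws. Divide their densities by the noise density centered at $x_0$, and expand in Hermite polynomials. The terms of degree at most $d$ agree. By Cauchy–Schwarz, the total variation distance satisfies
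$$4\,\mathrm{TV}^2\le\sum_{j>d}\frac{K^j}{j!},\qquad K=\frac{(6\sigma_-b)^2}{\varrho^2/(2\ell)}=\frac{72b^2\ell}{\nu^2}.$$
Our choices give
$$\frac{eK}d\le\frac{\log(e+\nu)}{14\max\{1,\nu\}^2}\le\frac1{e+\nu}.$$
Since $j!\ge(j/e)^j$, the sum is at most $(e+\nu)^{-d}\le e^{-14\ell}$. Therefore
$$\mathrm{TV}\le\varepsilon^7.\tag{15}$$

*Step 3: Deforming the simplex.* Let $\Pi_0$ be the orthogonal projector onto $\{z:z_1=0,\ \mathbf 1^Tz=0\}$. Define
$$G_t=I+(e^{-(n-1)t}-1)(e_1-w_1)e_1^T+(e^t-1)\Pi_0 .$$
Then $\mathbf 1^TG_t=\mathbf 1^T$ and $G_t^{-1}=G_{-t}$. Suppose $|t|\le\tau/(20N)$, so that $\|G_t-I\|\le1/2$. For $s\in\Delta$,
$$[G_ts]_1=e^{-(n-1)t}s_1,\qquad[G_ts]_i=e^ts_i+\phi_t(s_1)\quad(i\ge2),$$
where $\phi_t(x)=\frac1n\big(1-e^{-(n-1)t}x-e^t(1-x)\big)$.

Taylor's formula gives $|\phi_t(x)-t(x-1/n)|\le t^2(nx+1)$ on $[0,1]$. Hence
$$|\phi_t(x)|\le\frac\tau{10N}\ \text{ on }[0,1],\qquad|\phi_t(x)|\le\frac{2|t|\tau}n\ \text{ if }\Big|x-\frac1n\Big|\le\frac\tau n.\tag{16}$$
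Fix $t=n\delta/(12\tau)$. This is at most $\tau/(20N)$ because $\delta\asymp\psi\le c\tau^2/N^2$.

For $s\in V$ and $y\in[0,b]$, define $s(y)\in\Delta$ as follows. For a point of kind (i), put $s(y)=s$. For a point of kind (ii), with $s_i=0$, put
$$s(y)=(1-y)s+y\big(s_1e_1+(1-s_1)e_i\big).$$
We claim that
$$G_{\pm t}\,s(y)\in\Delta\qquad\text{for }y\in[\delta,b].\tag{17}$$
The first entry stays nonnegative. Every other entry of $s(y)$, apart from entry $i$ in kind (ii), is at least $\tau/(2N)$. These entries stay nonnegative by the first bound in (16). In kind (ii), we have $s(y)_1=s_1$, $|s_1-1/n|\le\tau/n$ and $1-s_1\ge1/3$. By the second bound in (16), entry $i$ of the image is at least $\delta/6-2t\tau/n=0$.

*Step 4: The two instances.* Let $A_0=\operatorname{diag}(\sigma_+/2,2\sigma_-,\dots,2\sigma_-)$, padded with zero rows, and let $A_1=A_0G_t$. Both satisfy (A2). Comparing the first coordinates of their columns gives
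$$\operatorname{err}(A_1,A_0)\ge\frac{\sigma_+}2\big(1-e^{-(n-1)t}\big)\ge c\,\sigma_+\frac{N^2}\tau\psi .\tag{18}$$

Let $\alpha_s,\alpha_s'$ be the images of $\alpha,\alpha'$ under $y\mapsto s(y)$. Writing a matrix before a measure for its image measure, define
$$\pi_0=\frac1{2|V|}\sum_{s\in V}(\alpha_s+G_t\alpha_s'),\qquad\pi_1=\frac1{2|V|}\sum_{s\in V}(G_{-t}\alpha_s'+\alpha_s).$$
By (17), both are laws on $\Delta$. Each gives every point of $V$ mass at least $\sqrt\kappa/(16N^2)\ge\kappa$. By Step 1, both are $(\tau,\kappa)$-scattered. Instance $j\in\{0,1\}$ uses the matrix $A_j$ and the weight law $\pi_j$. The Gaussian tail bound gives (1).

The two signal laws are
$$\frac1{2|V|}\sum_s(A_0\alpha_s+A_1\alpha_s')\qquad\text{and}\qquad\frac1{2|V|}\sum_s(A_0\alpha_s'+A_1\alpha_s).$$
The derivative of $s(y)$ lies in the range of $\Pi_0$ and has norm at most $\sqrt2$. Its images under $A_0$ and $A_1$ thus have norm at most $6\sigma_-$. Applying (15) term by term, the laws of one noisy observation are within $\varepsilon^7$ in total variation.

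*Step 5: The instances cannot be told apart.* Since $L\ge M^2$, we have $\varepsilon^6\le2(k+1)/L$. With $\varepsilon\le1/16$, this gives $L\varepsilon^7\le(k+1)/8$. Couple the two samples optimally, point by point. By Markov's inequality, they differ in at most $k$ points with probability at least $7/8$.

On that event, the adversary in instance 0 replaces its sample by the coupled one. The adversary in instance 1 does nothing. The observed data then coincide with probability at least $7/8$. By the triangle inequality, on one of the instances the estimator errs by at least half of (18) with probability at least $7/16$. ∎

## 6 Conclusion

The threshold $\gamma>1/\sqrt{N-1}$ for exact MVIE recovery is also the threshold for consistent recovery under isotropic noise of unknown, signal-dependent magnitude, with a vanishing fraction of outliers. In the range common to Theorems 3(b) and 4, the minimax error is of order $\sigma_+N^2\psi/\tau$.

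The geometric half of the proof also applies in the setting of Theorem 2. Take $\hat h(u)=\max_ju^Tx_j-\nu\sigma_-$, and let $\hat{\mathcal A}$ be any $n$-flat within $\nu\sigma_-$ of all the data. Then (4) holds with $\omega=2\nu$, and the proof of Proposition 1 is unchanged. So (7) gives error at most $100\sigma_+N^2\nu/\tau$ for $\nu\le c\tau^4/N^2$.

Three questions remain open.

- Our procedure optimizes over probability measures and flats. Can its accuracy be attained efficiently?
- The upper bound requires $\psi\le c\tau^4/N^2$, whereas the lower bound holds up to $c\tau^2/N^2$. Does the upper bound extend to the larger range?
- Theorem 4 covers $\tau\le1/3$ and $\kappa\le(4N)^{-4}$. How does the optimal error behave for larger $\kappa$, and as $\gamma$ increases to $1$?

## Appendix: Proof of Fact 1

Put $\rho=\sqrt{1+\tau^2}$. A point $g_i+z\in\mathcal D_i$ has norm at most $\rho$. It satisfies $g_i^T(g_i+z)=1$, and $g_j^T(g_i+z)\le-1/n+\tau\le1$ for $j\ne i$. So $\mathcal D_i\subseteq\mathcal T_\tau$.

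(a) Let $\phi\le\arctan\tau$ be the angle between $v$ and $g_i$. Then $h_{\mathcal D_i}(v)=\cos\phi+\tau\sin\phi$. For $y\in\mathcal T_\tau$, put $a=g_i^Ty\le1$ and $b=\|y-ag_i\|$. By Cauchy–Schwarz, $a+\tau b\le\rho^2$. Therefore
$$v^Ty\le a\Big(\cos\phi-\frac{\sin\phi}\tau\Big)+\frac{\sin\phi}\tau(a+\tau b)\le\cos\phi+\tau\sin\phi,$$
which proves the equality. For the inequality, note that $1-\cos\phi=\sin\phi\tan(\phi/2)\le\frac\tau2\sin\phi$ and $\sin\phi=\|v-g_i\|\cos(\phi/2)\ge\frac23\|v-g_i\|$.

(b) Here $g_i^Tv\le1/\rho$ for all $i$. So $\rho v\in\mathcal T_\tau$, and $h_{\mathcal T_\tau}(v)=\rho\ge1+\tau^2/3$. Let $\phi>\arctan\tau$ be the smallest angle between $v$ and a $g_i$. The formulas just proved, with $\tau=1$, show that $h_{\mathcal T_1}(v)$ equals $\cos\phi+\sin\phi$ if $\phi\le\pi/4$ and equals $\sqrt2$ otherwise. This is nondecreasing in $\phi$, so $h_{\mathcal T}(v)\ge h_{\mathcal T_1}(v)\ge(1+\tau)/\rho$. ∎
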